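\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\col}{col}
\biboptions{sort&compress}

\begin{document}

\begin{frontmatter}
\title{Fully distributed periodic formation tracking for linear multi-agent systems without a common clock or communication: a temporal rigidity viewpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fully distributed protocols for time-varying formations use no global information about the graph, but they assume that all agents read the desired formation off one clock. This paper determines when that clock can be removed without adding communication. We consider identical stabilizable and detectable linear agents, a leader without input, a fixed directed graph rooted at the leader, and a smooth periodic formation in which no follower's nominal input and measurements are all constant. A follower measures only its output relative to each neighbor, and every controller state is initialized arbitrarily. We introduce temporal rigidity and its infinitesimal version. Smooth controllers can make the formation locally exponentially orbitally stable if and only if it is infinitesimally temporally rigid. A possibly randomized protocol that has such a stable mode and almost surely reaches the formation, up to a common time shift, from every initial state exists if and only if both rigidity properties hold. Whenever any such protocol exists, one fully distributed randomized protocol succeeds. It is a switching search, and no bound on its transient is given. If every follower's output contains the fundamental frequency and this is not a natural frequency of the agents, the condition says that the followers' own subgraph has a spanning tree. For unforced formations in general position, the infinitesimal condition is a bearing rigidity condition.
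\end{abstract}
\end{frontmatter}

\section{Introduction}

Formation control is one of the basic cooperative tasks of multi-agent systems (MAS). In target enclosing, surveillance and satellite flight, the desired shape rotates or deforms. Time-varying formation (TVF) control therefore asks follower $i$ to keep a prescribed offset $h_i(t)$. Dong and Hu \cite{dong} treated general linear agents using spectral information on the graph, and Yue et al.\ \cite{yue} replaced this information by adaptation along a known spanning tree. Building on adaptive consensus protocols \cite{li,lv16}, Jiang, Peng, Wen and Rahmani \cite{jiang} proposed a framework for fully distributed TVF control by output feedback. Its aim is to control formations from local output measurements with no global information. Its followers exchange observer variables and, for tracking on general directed graphs, measure their own outputs. Removing the latter requirement is the question with which that paper ends.

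One piece of global information remains in all these TVF designs, namely the time $t$. In \cite{jiang} the offsets satisfy $\dot h_i=(A+BK_1)h_i$. If follower $i$ starts its generator with a timing error $\tau_i$, then $h_i(t+\tau_i)$ solves the same equation, and the agents converge to that formation instead. A rotating hexagon becomes six arbitrarily spaced points on an ellipse. No feedback acts on the $\tau_i$, so an arbitrarily small difference in clock rates eventually destroys the shape.

When messages can be exchanged, agents can agree on a time parameter, as in coordinated path following \cite{ghab} and guiding vector fields \cite{yao}. This is not available to protocols that avoid communication for reasons of security or cost. Such protocols have been developed for consensus under structural conditions on the agents \cite{lv20,stoorvogel}; the noncollaborative design of \cite{stoorvogel}, for example, assumes minimum phase and relative degree one. Particular moving patterns can also be produced with no clock, by cyclic pursuit \cite{marshall}, phase coupling \cite{sepulchre} or distance mismatches \cite{marina}. These results concern specific vehicle models and motions. To our knowledge, it was not known which TVFs can be achieved by sensing alone.

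This paper answers the question for periodic formations. Each follower knows how its own input and measurements should evolve, but not where it is in the cycle. The obstruction is that the followers might sit at different points of the cycle while all of them see exactly what they expect. We call a formation \emph{temporally rigid} when this cannot happen in a nontrivial way. Under Assumptions \ref{as:agent}--\ref{as:view} below, for a fixed graph and a leader without input, the contributions are as follows.
\begin{itemize}
\item Smooth controllers can make the formation locally exponentially orbitally stable if and only if it is infinitesimally temporally rigid. For agents of order $n$, controllers of order $n+1$ suffice. Their design uses the graph, and they tolerate small errors in clock rates.
\item A protocol with such a stable mode and with almost sure global convergence exists if and only if the formation is both temporally rigid and infinitesimally temporally rigid. Necessity holds for nonlinear, hybrid and randomized protocols designed with full knowledge of the graph.
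\item Whenever the problem is solvable, a single fully distributed randomized protocol solves it. It uses no common clock, no communication, no absolute output and no information on the rest of the graph. Unstable and nonminimum-phase agents of any relative degree are allowed.
\item The condition is made explicit in two cases. For forced motions such as the hexagon and decagon of \cite{jiang}, it is the existence of a spanning tree among the followers. For unforced motions in general position, its infinitesimal part is bearing rigidity of associated undirected frameworks.
\end{itemize}

Several ideas used here come from other settings. The distinction between global and infinitesimal rigidity is borrowed from static formations \cite{hendrickx,zhao}. The necessity argument is related to local checking in self-stabilizing computation \cite{awerbuch}. Signaling through the plant, and the use of periodic gains for this purpose, go back to \cite{corfmat,anderson}. The low-gain loop follows the tuning regulators of \cite{davison}. The search over controllers follows universal switching control \cite{martensson,fu}, with independent random redraws as in \cite{foster}.

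\section{Preliminaries and model formulation}

\subsection{Mathematical preliminaries}

The directed graph $\mathcal G$ has the leader $0$ and the followers $\F=\{1,\dots,N\}$ as nodes. An edge $(j,i)$ means that follower $i$ senses agent $j$, and $\Nb_i$ is the set of such $j$. The leader senses nobody. A set $S\subset\F$ is \emph{closed} if $\Nb_i\subset S\cup\{0\}$ for all $i\in S$. We list the strongly connected components $S_1,\dots,S_J$ of the follower subgraph so that each
\[
U_\nu=S_1\cup\dots\cup S_\nu
\]
is closed, and number the followers so that $1\in S_1$.

We write $|\cdot|$ for Euclidean and induced norms, $\T=\R/2\pi\mathbb Z$, and $\hat f(m)$ for the $m$th Fourier coefficient of a $2\pi$-periodic function. The letters $K$ and $\lambda$ denote positive constants that may change from line to line. A nonconstant periodic solution of a smooth autonomous system is \emph{exponentially orbitally stable} if $1$ is a simple Floquet multiplier and all other multipliers lie in the open unit disk.

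\begin{lemma}[\cite{hale}]\label{lem:orbit}
Let $\gamma$ be an exponentially orbitally stable periodic solution. Every solution of the variational equation along $\gamma$ approaches a constant multiple of $\dot\gamma$. Every solution starting near the orbit converges exponentially to a time shift of $\gamma$. If the vector field depends smoothly on parameters, the orbit persists, depends smoothly on them and stays exponentially orbitally stable, with locally uniform neighborhood of attraction and exponential estimate.
\end{lemma}

\begin{lemma}\label{lem:detect}
If $(A,C)$ is detectable, $\dot x=Ax+Bu$ and $y=Cx$, then
\[
|x(t)|\le Ke^{-\lambda t}|x(0)|+K\int_0^te^{-\lambda(t-s)}\big(|u(s)|+|y(s)|\big)\,ds .
\]
\end{lemma}
\begin{proof}
Write $\dot x=(A+FC)x+Bu-Fy$ with $A+FC$ Hurwitz.
\end{proof}

\begin{lemma}\label{lem:avg}
Consider $\dot w=\mathcal A(t)w+\mathcal B(t)\delta$, $\dot\delta=\varepsilon(\mathcal C(t)w+\mathcal D(t)\delta)$ with continuous $2\pi$-periodic coefficients. Let $\dot w=\mathcal A(t)w$ be exponentially stable, and let $\Pi$ be the periodic solution of $\dot\Pi=\mathcal A\Pi+\mathcal B$. If the mean $\bar{\mathcal D}$ of $\mathcal C\Pi+\mathcal D$ is Hurwitz, the system is exponentially stable for all small $\varepsilon>0$.
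\end{lemma}
\begin{proof}
This is a standard averaging result. In the coordinates $\tilde w=w-\Pi\delta$ and $\delta$, the monodromy matrix is
\[
\begin{bmatrix}\Phi+O(\varepsilon)&O(\varepsilon)\\ O(\varepsilon)&I+2\pi\varepsilon\bar{\mathcal D}+O(\varepsilon^2)\end{bmatrix}
\]
with $\Phi$ Schur stable. In suitable norms, the diagonal blocks are bounded by $1-\lambda$ and $1-\lambda\varepsilon$. Hence the matrix contracts $\sqrt\varepsilon\,\|\tilde w\|+\|\delta\|$ for small $\varepsilon$.
\end{proof}

\subsection{Model formulation}

The agents are
\begin{equation}\label{eq:agent}
\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad i=0,\dots,N,
\end{equation}
with $x_i\in\R^n$ and $u_0=0$. Follower $i$ measures only
\[
Y_i=\col(y_i-y_j)_{j\in\Nb_i}.
\]
Replacing $x_i$ by $x_i-x_0$ changes neither \eqref{eq:agent} nor $Y_i$. From now on $x_i$ denotes the state relative to the leader, so that $x_0=0$.

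\begin{assumption}\label{as:agent}
$(A,B)$ is stabilizable, $(A,C)$ is detectable, $B$ has full column rank, and $G(s)=C(sI-A)^{-1}B$ is not identically zero.
\end{assumption}

We fix real vectors $b,c$ such that $G_0(s)=c^TG(s)b\not\equiv0$.

\begin{assumption}\label{as:graph}
$\mathcal G$ is fixed and has a directed spanning tree rooted at the leader.
\end{assumption}

A \emph{formation} consists of $C^\infty$ functions $h_i,u_i^*$ with a common period such that
\begin{equation}\label{eq:formation}
\dot h_i=Ah_i+Bu_i^*,\quad i\in\F,\qquad h_0=0 .
\end{equation}
We scale time so that the period is $2\pi$. The periodic formations of \cite{jiang} are the case $u_i^*=K_1h_i$. The \emph{view} of follower $i$ is the function
\[
V_i=(u_i^*,Y_i^*),\qquad Y_i^*=\col\big(C(h_i-h_j)\big)_{j\in\Nb_i}.
\]

\begin{assumption}\label{as:view}
No view $V_i$ is constant.
\end{assumption}

A \emph{protocol} gives each follower a causal, time-invariant dynamical system with state $z_i$, input $Y_i$ and output $u_i$. It may be nonlinear or hybrid, and it may make private, independent random draws. Time invariance means that its future depends only on its present state, its future input and its future draws. We assume that, given the draws, the closed loop of every closed set has unique maximal solutions. All combinations of initial states $x_i(0),z_i(0)$ are allowed. Thus a follower may own timers, but their initial readings are arbitrary.

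\begin{definition}\label{def:problem}
A protocol solves the \emph{clock-free TVF tracking problem} if it has the following two properties.
\begin{itemize}
\item[(P1)] \emph{Global convergence.} From every initial state, with probability one, the solution exists on $[0,\infty)$ and there is a $\bar\tau$ such that
\[
\lim_{t\to\infty}|x_i(t)-h_i(t+\bar\tau)|=0\qquad\text{for all }i\in\F .
\]
\item[(P2)] \emph{A stable formation mode.} The states split as $z_i=(\zeta_i,\sigma_i)$, with $\zeta_i$ in a finite-dimensional manifold, and there are smooth controllers
\begin{equation}\label{eq:smooth}
\dot\zeta_i=f_i(\zeta_i,Y_i),\qquad u_i=g_i(\zeta_i,Y_i)
\end{equation}
whose closed loop has an exponentially orbitally stable periodic solution $(h(t),\zeta^*(t))$. For some $\sigma(0)$ and all $(x(0),\zeta(0))$ near $(h(0),\zeta^*(0))$, the protocol makes no draws and obeys \eqref{eq:smooth} for all $t\ge0$.
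\end{itemize}
The protocol is \emph{fully distributed} if the part of follower $i$ is built from $(A,B,C)$, the period and $V_i$ alone.
\end{definition}

The common shift $\bar\tau$ cannot be prescribed, because the closed loop is time invariant. The variables $\sigma_i$ allow for supervisory logic. For a smooth protocol they are absent, and (P2) is ordinary exponential orbital stability.

\section{Main results}

Section \ref{sec:nec} defines the two rigidity properties and proves that they are necessary. Section \ref{sec:local} constructs locally stabilizing controllers when the graph is known. Section \ref{sec:global} obtains global convergence without knowledge of the graph and proves the main result, Theorem \ref{thm:main}. Section \ref{sec:graph} turns the rigidity properties into graph conditions.

\subsection{Temporal rigidity and its necessity}\label{sec:nec}

Suppose that follower $i$ applies $u_i^*(t+\tau_i)$. Its state is then
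\begin{equation}\label{eq:splice}
x_i(t)=h_i(t+\tau_i)+e^{At}\xi_i
\end{equation}
for some $\xi_i\in\R^n$. Put $\xi_0=0$. The followers of a closed set $S$ all measure what they expect, that is, $Y_i(t)=Y_i^*(t+\tau_i)$, if and only if
\begin{equation}\label{eq:flex}
C\big[h_j(t+\tau_i)-h_j(t+\tau_j)\big]=Ce^{At}(\xi_j-\xi_i),\qquad i\in S,\ j\in\Nb_i,\ t\ge0 .
\end{equation}
The linearization of these equations is
\begin{equation}\label{eq:iflex}
(\delta_i-\delta_j)\,C\dot h_j(t)=Ce^{At}(\xi_j-\xi_i),\qquad i\in S,\ j\in\Nb_i,\ t\ge0 .
\end{equation}
In both, the left side is zero for $j=0$.

\begin{definition}\label{def:rigid}
Let $S$ be closed. A vector $\tau\in\R^S$ is a \emph{flex} of $S$ if \eqref{eq:flex} holds for some $\xi$. A vector $\delta\in\R^S$ is an \emph{infinitesimal flex} of $S$ if \eqref{eq:iflex} holds for some $\xi$. The formation is
\begin{itemize}
\item \emph{temporally rigid} if, for every flex $\tau$ of every closed $S$, there is a $\bar\tau$ with $V_i(\cdot+\tau_i)=V_i(\cdot+\bar\tau)$ for all $i\in S$;
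\item \emph{infinitesimally temporally rigid} if every infinitesimal flex of every closed $S$ has equal entries.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:nec}
Let Assumptions \ref{as:agent}--\ref{as:view} hold.
\begin{itemize}
\item[(a)] If a protocol satisfies (P1) and has a solution, free of random draws, with $x(t)=h(t)$ for $t\ge0$, then the formation is temporally rigid.
\item[(b)] If smooth controllers \eqref{eq:smooth} have an exponentially orbitally stable periodic solution $(h,\zeta^*)$, then the formation is infinitesimally temporally rigid.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $z_i^*(t)$ be the controller states along the given solution. Controller $i$ receives $Y_i^*$ there and, since $B$ has full column rank, produces $u_i^*$. Let $\tau$ be a flex of $S$. By periodicity we may take $\tau_i\ge0$. Start each $i\in S$ at
\[
z_i(0)=z_i^*(\tau_i),\qquad x_i(0)=h_i(\tau_i)+\xi_i ,
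\]
and start the other followers anywhere. By \eqref{eq:flex} and time invariance, \eqref{eq:splice} together with $z_i(t)=z_i^*(t+\tau_i)$ is the solution on $S$. The other followers do not influence it.

By (P1), there is a $\bar\tau$ such that $\Delta_i=x_i-h_i(\cdot+\bar\tau)$ tends to zero for all $i$. For $i\in S$, the periodic function $Y_i^*(\cdot+\tau_i)-Y_i^*(\cdot+\bar\tau)$ therefore tends to zero, so it vanishes. Moreover,
\[
\dot\Delta_i-A\Delta_i=B\big[u_i^*(\cdot+\tau_i)-u_i^*(\cdot+\bar\tau)\big].
\]
For each $s>0$, the integral of the left side over $[t,t+s]$ tends to zero as $t\to\infty$. The right side is periodic, so it vanishes too. Hence $V_i(\cdot+\tau_i)=V_i(\cdot+\bar\tau)$.

(b) Let $\delta$ be an infinitesimal flex of $S$, and put
\[
\Delta x_i=\delta_i\dot h_i+e^{At}\xi_i,\qquad \Delta\zeta_i=\delta_i\dot\zeta_i^*,\qquad i\in S .
\]
By \eqref{eq:iflex}, the resulting variation of the measurement is $\Delta Y_i=\delta_i\dot Y_i^*$. Differentiating \eqref{eq:smooth} along the orbit shows that $\Delta\zeta_i$ solves the linearized controller equation, with output $\Delta u_i=\delta_i\dot u_i^*$. Differentiating \eqref{eq:formation} shows that $\Delta x_i$ solves the agent equation with this input. We thus have a solution of the variational equation on $S$, and it extends to the other followers. By Lemma \ref{lem:orbit}, it approaches $\bar\delta\,(\dot h,\dot\zeta^*)$ for some constant $\bar\delta$. Therefore $(\delta_i-\bar\delta)\dot V_i\to0$, and Assumption \ref{as:view} gives $\delta_i=\bar\delta$ on $S$.
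\end{proof}

\subsection{Local formation tracking with a known graph}\label{sec:local}

Each follower is given a phase $\theta_i\in\T$, which takes the place of time, and a state $\chi_i\in\R^n$. The controller is
\begin{equation}\label{eq:pll}
\begin{aligned}
r_i&=\col\big(Y_i-Y_i^*(\theta_i),\,\chi_i\big),\\
u_i&=u_i^*(\theta_i)+v_i,\qquad v_i=P_i(\theta_i)r_i,\\
\dot\chi_i&=Q_ir_i,\\
\dot\theta_i&=1+R_i(\theta_i)r_i .
\end{aligned}
\end{equation}
Here $Q_i$ is constant, and the entries of $P_i$ and $R_i$ are real trigonometric polynomials. We call $r_i$ the residual and $p_i=(P_i,Q_i,R_i)$ the parameter of follower $i$. For all parameters, the closed loop has the periodic solution
\begin{equation}\label{eq:orbit}
x_i=h_i(t),\qquad\chi_i=0,\qquad\theta_i=t .
\end{equation}
With $e_i=x_i-h_i(t)$ and $\delta_i=\theta_i-t$, we have
\begin{equation}\label{eq:error}
\begin{aligned}
\dot e_i&=Ae_i+Bv_i+B\big[u_i^*(t+\delta_i)-u_i^*(t)\big],\\
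Y_i-Y_i^*(\theta_i)&=\col\big(C(e_i-e_j)\big)_{j\in\Nb_i}-\big[Y_i^*(t+\delta_i)-Y_i^*(t)\big].
\end{aligned}
\end{equation}
The terms in square brackets are bounded by $K|\delta_i|$. When they are deleted, $w=\col(e_i,\chi_i)_{i\in\F}$ obeys a linear equation $\dot w=\mathcal A(\theta)w$. This equation, like the whole closed loop, is block lower triangular with respect to $S_1,\dots,S_J$.

\begin{theorem}\label{thm:local}
Let Assumptions \ref{as:agent}--\ref{as:view} hold. Smooth controllers \eqref{eq:smooth} with an exponentially orbitally stable periodic solution $(h,\zeta^*)$ exist if and only if the formation is infinitesimally temporally rigid. In that case there is a parameter $p^*=(p_i^*)_{i\in\F}$ for \eqref{eq:pll} such that
\begin{itemize}
\item[(i)] the solution \eqref{eq:orbit} is exponentially orbitally stable;
\item[(ii)] there is an $X>0$ with $X\mathcal A(\theta)+\mathcal A(\theta)^TX<0$ for all $\theta\in\T^N$.
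\end{itemize}
\end{theorem}

\begin{proof}
Necessity is Theorem \ref{thm:nec}(b). For sufficiency, we linearize about \eqref{eq:orbit}. The brackets in \eqref{eq:error} become $\delta_i\dot u_i^*(t)$ and $\delta_i\dot Y_i^*(t)$. Since $r_i=0$ on the orbit, $P_i$ and $R_i$ are simply evaluated at $t$. In Steps 1--3 we take $R_i=0$, so that $\delta$ is constant.

\emph{Step 1: a stabilizing loop that relays signals.} Choose $H$ and $F$ so that $A+BH$ and $A+FC$ are Hurwitz. Let $i'$ be the parent of $i$ in a spanning tree rooted at the leader, and let $r_{ii'}$ be the block of $r_i$ belonging to that edge. The choice
\[
v_i=H\chi_i,\qquad\dot\chi_i=(A+BH+FC)\chi_i-Fr_{ii'}
\]
makes $\mathcal A$ triangular along the tree. Each diagonal block has the eigenvalues of $A+BH$ and $A+FC$, so $\mathcal A$ is Hurwitz. Keep these $Q_i$ and regard constant matrices $P_i$ as variables.

Let $W_{il}(s)$ be the closed-loop transfer function to $r_i$ from a scalar signal added to $v_l$ in the direction $b$. Suppose that $l\ne i$ lie in the same component, and take a simple path $l=i_0,i_1,\dots,i_L=i$. Consider the gains that give $v_{i_a}=-bc^Tr_{i_ai_{a-1}}$ for $0<a<L$ and are zero for all other followers. For them, the transfer function to $c^Tr_{ii_{L-1}}$ is
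\[
-G_0\Big(\frac{G_0}{1+G_0}\Big)^{L-1}\not\equiv0 .
\]
Hence the gains for which $W_{il}\equiv0$ form a proper algebraic subset. We fix constant gains $P_i^0$ outside these finitely many subsets, close enough to the stabilizing choice that the resulting matrix $\mathcal A^0$ is Hurwitz. All $W_{il}$ are then stable, and there is an integer $\ell\ge1$ such that, for all large $\omega$,
\begin{equation}\label{eq:Wlower}
|W_{il}(\ii\omega)|\ge\omega^{-\ell}\qquad\text{whenever $l\neq i$ lie in the same component.}
\end{equation}

\emph{Step 2: each component jointly detects its phase errors.} For constant $\delta$, the linearized system has a unique $2\pi$-periodic solution. Denote its residuals by $r_i=E_i(t)\delta$. The functions $E_i$ are $C^\infty$.

Let $I_\nu=S_\nu\setminus\{1\}$, let $\delta$ be supported in $I_\nu$, and suppose that $E_l\delta\equiv0$ for all $l\in S_\nu$. The periodic solution vanishes on $U_{\nu-1}$ by triangularity. Thus $r_l=0$ and $v_l=0$ throughout $U_\nu$. It follows that $e_l=\delta_l\dot h_l+e^{At}\xi_l$ for some $\xi_l$, and $r_l=0$ gives \eqref{eq:iflex} on $U_\nu$. Since $\delta_1=0$, infinitesimal temporal rigidity yields $\delta=0$.

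By finite dimensionality, there are $m_0$ and $\gamma_0>0$ such that
\begin{equation}\label{eq:joint}
\max_{l\in S_\nu,\ a,\ |m|\le m_0}\big|\widehat{(E_l\delta)_a}(m)\big|\ge\gamma_0|\delta|
\end{equation}
for every $\nu$ and every $\delta$ supported in $I_\nu$. Here $a$ indexes the scalar entries of $r_l$.

\emph{Step 3: each follower alone detects them.} We move every entry of every residual to its own frequency band. Assign distinct positive integers $\kappa_{la}$ to the pairs $(l,a)$. For a large integer $M$, put $\eta=M^{-\ell-1}$ and
\[
P_l(\theta_l)r_l=P_l^0r_l+\eta\,b\sum_a\cos(\kappa_{la}M\theta_l)\,(r_l)_a .
\]
Then $\mathcal A(\theta)=\mathcal A^0+O(\eta)$ uniformly in $\theta$, so (ii) holds for large $M$.

Let $E_i^\eta\delta$ be the new periodic residuals. They solve $r=E\delta+\eta\mathcal Tr$, where $(\mathcal Tr)_i$ is the sum over $(l,a)$ of the periodic responses of $W_{il}$ to $\cos(\kappa_{la}Mt)(r_l)_a$. The operator $\mathcal T$ is bounded in the supremum norm, uniformly in $M$. Therefore
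\begin{equation}\label{eq:neumann}
E^\eta\delta=E\delta+\eta\,\mathcal TE\delta+O(\eta^2|\delta|),
\end{equation}
uniformly in $M$.

We claim that, for large $M$ and every $i\in S_\nu$, the map $\delta\mapsto E_i^\eta\delta$ is injective on vectors supported in $I_\nu$. Suppose that $E_i^\eta\delta\equiv0$ and $|\delta|=1$. Then $E_i\delta=O(\eta)$ by \eqref{eq:neumann}. For $l\in S_\nu\setminus\{i\}$ and $|m|\le m_0$, take the Fourier coefficient of the $i$th block of \eqref{eq:neumann} at $\omega=\kappa_{la}M+m$. This gives
\[
0=\frac\eta2\,W_{il}(\ii\omega)\,\widehat{(E_l\delta)_a}(m)+O(\eta^2).
\]
Indeed, every other contribution of $E\delta+\eta\mathcal TE\delta$ involves a Fourier coefficient of $E\delta$ whose index has modulus at least $M-m_0$. Such coefficients decay faster than any power of $M$. By \eqref{eq:Wlower}, $\widehat{(E_l\delta)_a}(m)=O(\eta M^\ell)=O(1/M)$. For large $M$ this contradicts \eqref{eq:joint}, and the claim follows. Fix such an $M$.

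\emph{Step 4: closing the phase loops.} By Step 3, for each $i\in I_\nu$ finitely many Fourier coefficients of $E_i^\eta\delta$ determine a vector $\delta$ supported in $I_\nu$. So there is a row $R_i^0$ of real trigonometric polynomials such that
\[
\frac1{2\pi}\int_0^{2\pi}R_i^0(t)E_i^\eta(t)\delta\,dt=-\delta_i\qquad\text{for all $\delta$ supported in }I_\nu .
\]
Set $R_1=0$ and $R_i=\varepsilon R_i^0$ for $i\ne1$. The subspace $\delta_1=0$ is invariant. On it, the mean matrix in Lemma \ref{lem:avg} is block triangular with diagonal blocks $-I$. For small $\varepsilon$, all multipliers on this subspace therefore lie in the open unit disk. The subspace has codimension one, and the remaining multiplier is $1$. This proves (i).
\end{proof}

Lemma \ref{lem:orbit} now gives a robustness property that open-loop formation generators lack.

\begin{corollary}\label{cor:drift}
Let $p^*$ be as in Theorem \ref{thm:local}. Let controller $i$ run at rate $1+\epsilon_i$, so that the right sides of its two differential equations in \eqref{eq:pll} are multiplied by this constant. If $\bar\epsilon=\max_i|\epsilon_i|$ is small enough, all solutions starting near \eqref{eq:orbit} converge to one periodic orbit, and
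\[
\limsup_{t\to\infty}|x_i(t)-h_i(\theta_1(t))|\le K\bar\epsilon,\qquad i\in\F .
\]
\end{corollary}

\subsection{Global formation tracking by a fully distributed protocol}\label{sec:global}

The parameter $p^*$ depends on the graph, and the conclusion of Theorem \ref{thm:local} is local. We remove both restrictions by letting each follower restart with a random parameter and phase whenever its residual decays too slowly. A follower with a small residual may still have to change its controller for the others to succeed. For this reason every restart is accompanied by a short input pulse, which forces the followers downstream to restart as well.

Fix a real $\mu$ that is not an eigenvalue of $A$ and satisfies $G(\mu)b\ne0$. Define
\[
a_k=k^2e^{(k-1)^3},\qquad\beta_k(s)=e^{k^3-s/k^2},\qquad |p_i|=\max_\theta\big(|P_i(\theta)|+|Q_i|+|R_i(\theta)|\big).
\]
Besides $\chi_i$ and $\theta_i$, follower $i$ stores a level $k_i\in\{1,2,\dots\}$, a timer $s_i\ge0$ and a parameter $p_i$ with $|p_i|\le k_i$. All are initialized arbitrarily. With $r_i$ as in \eqref{eq:pll}, the protocol is
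\begin{equation}\label{eq:universal}
\begin{aligned}
u_i&=u_i^*(\theta_i)+\begin{cases}a_{k_i}e^{\mu s_i}b,&s_i<1,\\ P_i(\theta_i)r_i,&s_i\ge1,\end{cases}\\
\dot\theta_i&=1+\begin{cases}0,&s_i<k_i^4,\\ R_i(\theta_i)r_i,&s_i\ge k_i^4,\end{cases}\\
\dot\chi_i&=Q_ir_i,\qquad\dot s_i=1 .
\end{aligned}
\end{equation}
Whenever $|r_i|\ge\beta_{k_i}(s_i)$, the follower \emph{restarts} as follows.
\begin{enumerate}
\item It increases $k_i$ by one and sets $s_i=0$.
\item It draws $\theta_i$ uniformly from $\T$.
\item It draws a degree $D\ge1$ with probability $2^{-D}$, and then a parameter of degree $D$ with independent standard normal coefficients. It adopts this parameter if its norm is at most $k_i$, and the zero parameter otherwise.
\end{enumerate}
The restart is repeated at once if the inequality still holds. Since $Y_i$ and $\chi_i$ do not jump, there are only finitely many restarts at one instant. The protocol is fully distributed in the sense of Definition \ref{def:problem}.

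\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:agent}--\ref{as:view}, the following statements are equivalent.
\begin{itemize}
\item[(a)] Some protocol, possibly designed with knowledge of the whole graph and formation, solves the clock-free TVF tracking problem.
\item[(b)] The formation is temporally rigid and infinitesimally temporally rigid.
\item[(c)] The fully distributed protocol \eqref{eq:universal} solves the problem.
\end{itemize}
When they hold, from every initial state and with probability one, \eqref{eq:universal} makes finitely many restarts, and $x_i-h_i(\cdot+\bar\tau)$ and $u_i-u_i^*(\cdot+\bar\tau)$ tend to zero exponentially.
\end{theorem}

\begin{proof}
Clearly (c) implies (a), and (a) implies (b) by Theorem \ref{thm:nec}. Assume (b), and let $p^*$ be given by Theorem \ref{thm:local}.

For (P2), take $\zeta_i=(\chi_i,\theta_i)$ and $\sigma_i(0)=(k_i,s_i,p_i)=(k,k^4,p_i^*)$ with $k$ large. Solutions of \eqref{eq:pll} that start close enough to \eqref{eq:orbit} satisfy $|r_i(t)|\le e^{-\lambda t}<\beta_k(k^4+t)$. No restart occurs, so (P2) holds. It remains to prove the last assertion of the theorem, which contains (P1).

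\emph{Step 1: reduction to a deterministic statement.} Generate in advance independent parameters $p_{ik}$, with the law described above, and independent uniform variables $\tau_{ik}\in\T$. When follower $i$ enters level $k$ at time $t$, let it use the draw $p_{ik}$ and set $\theta_i=t+\tau_{ik}$. The time $t$ is determined by draws used earlier. Hence $\theta_i$ is uniform and independent of the past, and this construction has the law of the protocol.

By the second Borel--Cantelli lemma, applied to a countable base of open sets, the following holds with probability one:
\begin{quote}
$(*)$ For every $D$, every nonempty open set of tuples of parameters of degree $D$ and of phases contains $(p_{ik},\tau_{ik})_{i\in\F}$ for infinitely many $k$.
\end{quote}
Fix an initial state and a realization satisfying $(*)$. We prove the following statement by induction on $\nu$:
\begin{quote}
$(\mathrm H_\nu)$ The solution on $U_\nu$ exists for all $t\ge0$ and has finitely many restarts. For some $\bar\tau$, the errors $x_i-h_i(\cdot+\bar\tau)$ and $u_i-u_i^*(\cdot+\bar\tau)$, $i\in U_\nu$, decay exponentially.
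\end{quote}
For $\nu=0$ the statement is empty, and we take $\bar\tau=0$. Assume $(\mathrm H_{\nu-1})$. Between restarts the equations have linear growth, so the solution on $S_\nu$ is global if the restarts are finite in number. Suppose that they are not. For all large $k$ there is then a first time $t_k>0$ at which a member of $S_\nu$ enters level $k$. In Steps 2--4, $k$ is large, and constants may depend on the initial state and the realization but not on $k$.

\emph{Step 2: nobody in $S_\nu$ reaches level $k+1$ by time $t_k+N$.} A member of $S_\nu$ whose level is below $k$ has $|r_i|\le e^{(k-1)^3}$, $|p_i|\le k$ and $a_{k_i}\le e^{(k-1)^3}$. Hence it satisfies
\begin{equation}\label{eq:below}
|Y_i|+|\chi_i|+|u_i|\le Kke^{(k-1)^3}=Ka_k/k .
\end{equation}
The signals of $U_{\nu-1}$ are bounded. Summing relative outputs along the spanning tree gives $|y_i|\le Ka_k$ on $[0,t_k]$ for $i\in S_\nu$. By Lemma \ref{lem:detect}, $|x_i(t_k)|+|\chi_i(t_k)|\le Ka_k$.

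As long as no level in $S_\nu$ exceeds $k$, its gains are at most $k$ and its pulses are at most $Ka_k$. Gronwall's inequality gives, on $[t_k,t_k+N]$,
\begin{equation}\label{eq:growth}
|x_i|+|r_i|\le Ke^{Kk}a_k=e^{k^3-3k^2+O(k)} .
\end{equation}
This is less than $\beta_k(N)$, so no member of $S_\nu$ leaves level $k$ on that interval.

\emph{Step 3: everybody in $S_\nu$ reaches level $k$.} On $[0,1]$, the response of an agent to the input $e^{\mu s}b$ is $G(\mu)be^{\mu s}$ plus a free output $Ce^{As}\xi$. The operator $\det(\frac{d}{ds}I-A)$ annihilates free outputs but not $G(\mu)be^{\mu s}$. The latter function therefore has a distance $\gamma_1>0$, in the supremum norm, from the finite-dimensional space of free outputs.

Suppose that $j\in S_\nu$ enters level $k$ at a time $t\le t_k+N-1$. By Step 2, it completes its pulse. Let $i\in S_\nu$ have $j\in\Nb_i$. Since $y_i-y_j$ is an output of \eqref{eq:agent} with input $u_i-u_j$, and $u_j^*$ is bounded,
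\[
\gamma_1a_k\le K\Big(1+\sup_{[t,t+1)}\big(|Y_i|+|u_i|\big)\Big).
\]
For large $k$ this is incompatible with \eqref{eq:below} holding throughout $[t,t+1)$. So $i$ enters level $k$ before time $t+1$. By strong connectivity, all members of $S_\nu$ enter level $k$ by time $t_k+N-1$, and their pulses end by time $t_k+N$.

\emph{Step 4: a good level is never left.} Use the error coordinates \eqref{eq:error} on $S_\nu$, with $t$ replaced by $t+\bar\tau$ and $\bar\tau$ taken from $(\mathrm H_{\nu-1})$. Write $w$ and $\delta$ for the errors on $S_\nu$. The errors of $U_{\nu-1}$ enter as a perturbation $d$ with $|d(t)|\le Ke^{-\lambda t}$.

Let $D$ bound the degrees in $p^*$. There is a bounded open neighborhood $\mathcal O$ of $p^*$, among parameters of degree $D$, on which the following two facts hold with uniform constants.
\begin{itemize}
\item The diagonal block of $\dot w=\mathcal A(\theta)w$ belonging to $S_\nu$ is exponentially stable, uniformly over all phase trajectories. This follows from Theorem \ref{thm:local}(ii) and triangularity.
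\item Under \eqref{eq:pll}, if $w$, $\delta$ and the bound on $d$ are small enough at some time, the residuals on $S_\nu$ decay exponentially from then on. To see this, note that the multipliers of \eqref{eq:orbit} are those of the diagonal blocks, and that the multiplier $1$ belongs to the autonomous block $S_1$. For $\nu=1$ there is no perturbation and Lemma \ref{lem:orbit} applies. For $\nu\ge2$ the linearized block is exponentially stable. Its periodic quadratic Lyapunov function remains valid for small states and nearby parameters, and gives the estimate in the presence of $d$.
\end{itemize}

Let $\rho>0$ be small. By $(*)$, there are arbitrarily large $k$ such that $(p_{ik})_{i\in\F}\in\mathcal O$ and all $\tau_{ik}$ lie within $\rho$ of $\bar\tau$. Take such a $k$, large enough that these parameters are adopted, and follow the solution as long as no member of $S_\nu$ leaves level $k$.

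On $[t_k+N,t_k+k^4]$ the phase loops are open, so $|\delta_i|\le\rho$. The first fact and \eqref{eq:growth} give
\[
|w(t)|\le Ke^{Kk}a_ke^{-\lambda(t-t_k)}+K\rho .
\]
At $t=t_k+k^4$, the first term tends to zero as $k\to\infty$, because $\log a_k=O(k^3)$. The phase loops close during the next $N$ time units, in which $|\dot w|+|\dot\delta|\le K(|w|+|\delta|+|d|)$. Hence $|w|+|\delta|\le K\rho+o(1)$ on that interval, with $K$ independent of $\rho$ and $k$. Choose first $\rho$ small and then $k$ large. The second fact applies and gives
\[
|r_i(t)|\le Ke^{-\lambda(t-t_k-k^4)},\qquad t\ge t_k+k^4+N .
\]

We compare these bounds with the threshold, which is at least $\beta_k(t-t_k)$. Until time $t_k+k^4+N$, the threshold is at least $e^{k^3-k^2-1}$, whereas $|r_i|\le e^{k^3-3k^2+O(k)}$. Afterwards, the threshold is at least $e^{k^3-k^2}e^{-(t-t_k-k^4)/k^2}$, which exceeds the last display for large $k$. So no member of $S_\nu$ ever leaves level $k$. This contradiction shows that the restarts are finite in number.

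\emph{Step 5: identification of the limit.} After the last restart, each $r_i$ with $i\in U_\nu$ stays below an exponentially decaying threshold. Hence $u_i-u_i^*(\theta_i)$ and $\dot\theta_i-1$ decay exponentially, and $\theta_i-t$ converges exponentially to some $\tau_i$. Consequently,
\begin{equation}\label{eq:viewlimit}
(u_i,Y_i)(t)-V_i(t+\tau_i)\to0\quad\text{exponentially},\qquad i\in U_\nu .
\end{equation}
The states are bounded, by the spanning tree and Lemma \ref{lem:detect}. Choose multiples $T_m\to\infty$ of $2\pi$ along which $x_i(T_m)-h_i(\tau_i)\to\xi_i$ for all $i\in U_\nu$. By \eqref{eq:viewlimit}, $x_i(T_m+t)$ converges to the right side of \eqref{eq:splice}, and the limit has the measurements $Y_i^*(t+\tau_i)$. So $\tau$ is a flex of $U_\nu$.

By temporal rigidity, all $\tau_i$ in \eqref{eq:viewlimit} can be replaced by one number, which we take as the new $\bar\tau$. The errors $x_i-h_i(\cdot+\bar\tau)$ then have exponentially decaying inputs and relative outputs. The spanning tree and Lemma \ref{lem:detect} show that they decay exponentially. This proves $(\mathrm H_\nu)$, and $(\mathrm H_J)$ is the required assertion.
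\end{proof}

\begin{remark}
The proof that (b) implies (c) uses only the closed sets $U_1,\dots,U_J$. It is therefore enough to check (b) on these at most $N$ sets. The infinitesimal condition is a rank condition. For trigonometric polynomial formations, \eqref{eq:flex} is a finite system of polynomial equations in $\cos\tau_i$, $\sin\tau_i$ and $\xi_i$.
\end{remark}

\begin{remark}
Protocol \eqref{eq:universal} shows that knowledge of the graph does not enlarge the set of solvable problems. Like other universal switching controllers \cite{martensson,fu}, it may have very large transients, and its vanishing threshold presupposes exact measurements and clock rates. The parameter at which it stops need not be stabilizing; for instance, a solution that starts exactly in formation may keep its initial parameter. If the graph is known, the following variant always ends in the stable mode and has a threshold bounded away from zero.
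\end{remark}

\begin{corollary}\label{cor:known}
Let Assumptions \ref{as:agent}--\ref{as:view} and Theorem \ref{thm:main}(b) hold, and let every view have least period $2\pi$. In \eqref{eq:universal}, keep $p_i=p_i^*$ at all levels and use the threshold $\epsilon+\beta_{k_i}(s_i)$. If $\epsilon>0$ is small enough, then from every initial state, with probability one, there are finitely many restarts and $(x,\chi,\theta)$ converges exponentially to a time shift of \eqref{eq:orbit}.
\end{corollary}

\begin{proof}
For $\epsilon\le1$, Steps 1--4 are unchanged, with only the phases drawn at random. To replace Step 5, consider \eqref{eq:pll} on $U_\nu$ with parameter $p^*$, and let $\Omega$ be the open basin of its orbit \eqref{eq:orbit}. It suffices to show that, for small $\epsilon$, every solution with $\limsup_t\max_i|r_i|\le\epsilon$ lies in $\Omega$.

Otherwise there are such solutions outside $\Omega$ for a sequence $\epsilon\to0$. By the spanning tree and Lemma \ref{lem:detect}, their $\omega$-limit sets lie in one compact set. These limit sets are invariant and avoid $\Omega$. Passing to a limit gives a solution outside $\Omega$ with $r\equiv0$. By Step 5 it converges to the formation, and the assumption on periods gives $\tau_i=\bar\tau$ in $\T$. So it lies in $\Omega$, a contradiction.
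\end{proof}

Once all phase loops are closed, this variant makes no restart in a fixed neighborhood of the orbit. Corollary \ref{cor:drift} therefore applies to it there.

\subsection{Graph conditions for forced and unforced formations}\label{sec:graph}

A follower knows its own input, so a relative output reveals the forced part of a neighbor's motion. Define the set of \emph{forced harmonics} of follower $j$ by
\[
\mathcal M_j=\{m\ge1:\ \det(\ii mI-A)\ne0,\ C\hat h_j(m)\ne0\}.
\]

\begin{corollary}\label{cor:forced}
Let Assumptions \ref{as:agent}--\ref{as:view} hold. If the clock-free TVF tracking problem is solvable, then the follower subgraph has a directed spanning tree. If $\gcd\mathcal M_j=1$ for every $j\in\F$, this condition is also sufficient.
\end{corollary}

\begin{proof}
Without such a tree, the follower subgraph has two components $S$ and $S'$ that receive no edge from other followers. Their union is closed. Taking $\delta=1$ on $S$, $\delta=0$ on $S'$ and $\xi=0$ gives an infinitesimal flex with unequal entries.

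For sufficiency, apply $\det(\frac d{dt}I-A)$ to \eqref{eq:flex} and \eqref{eq:iflex}. This annihilates the right sides. For an edge $(j,i)$ between followers and $m\in\mathcal M_j$, the $m$th Fourier coefficients give $e^{\ii m\tau_i}=e^{\ii m\tau_j}$ and $\delta_i=\delta_j$. Since $\gcd\mathcal M_j=1$, we get $\tau_i=\tau_j$ in $\T$. A closed set contains the tree path from the root to each of its members, so both rigidity properties hold. Now apply Theorem \ref{thm:main}.
\end{proof}

At the other extreme, let $u_i^*=0$ for all $i$, and put $q_i=\dot h_i(0)\in\R^n$. For a closed set $S$, let $\mathcal H_S$ be the undirected graph on $S\cup\{0\}$ formed by the complete graphs on the sets $\{i\}\cup\Nb_i$, $i\in S$. The framework $(\mathcal H_S,q)$ is \emph{infinitesimally bearing rigid} \cite{zhao} if the only configurations $\tilde q$ with $\tilde q_j-\tilde q_l\in\R(q_j-q_l)$ on all its edges are translates of real multiples of $q$.

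\begin{corollary}\label{cor:free}
Let Assumptions \ref{as:agent}--\ref{as:view} hold. Let $u_i^*=0$ for all $i$, and let $q_0,\dots,q_N$ be distinct with no three collinear. Smooth controllers can make the formation exponentially orbitally stable if and only if $(\mathcal H_S,q)$ is infinitesimally bearing rigid for every closed $S$.
\end{corollary}

\begin{proof}
Put $\tilde q_i=\delta_iq_i+\xi_i$ and $\tilde q_0=0$. Since $\dot h_j=e^{At}q_j$, equation \eqref{eq:iflex} says that $\tilde q_i-\tilde q_j-\delta_i(q_i-q_j)$ is unobservable. The spectral projection of $A$ for the imaginary axis fixes every $q_i$ and, by detectability, annihilates the unobservable subspace. Hence $\delta$ is an infinitesimal flex if and only if some $\tilde q$ with $\tilde q_0=0$ satisfies
\[
\tilde q_i-\tilde q_j=\delta_i(q_i-q_j),\qquad i\in S,\ j\in\Nb_i .
\]
Such a $\tilde q$ scales all edges within $\{i\}\cup\Nb_i$ by $\delta_i$. Conversely, a configuration that keeps the sides of a nondegenerate triangle parallel scales them by one factor. So a configuration that keeps all edges of $\mathcal H_S$ parallel scales each of its defining complete graphs by one factor $\delta_i$. As $\mathcal H_S$ is connected and the $q_i$ are distinct, these factors agree exactly when $\tilde q$ is a translate of a multiple of $q$. Now apply Theorem \ref{thm:local}.
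\end{proof}

\section{Examples}

\textbf{Example 1.} The hexagon of \cite{jiang} rotates at frequency $2$, and its agents have the eigenvalues $\pm\ii$. The decagon of \cite{jiang} rotates at frequency $1/2$, and its feedback-linearized vehicles are double integrators. In both cases, after scaling time, $\mathcal M_j=\{1\}$ for every follower. By Corollary \ref{cor:forced}, on a graph rooted at the leader either formation can be tracked without a clock or communication if and only if the follower subgraph has a spanning tree. A directed chain suffices. The star in which every follower senses only the leader does not.

\textbf{Example 2.} Consider the oscillators $\ddot y_i=-y_i+u_i$ with the unforced motions $Ch_i=\operatorname{Re}(\alpha_ie^{\ii t})$. Let the $\alpha_i\in\mathbb C$ be distinct and nonzero, with no three collinear. The followers form a directed ring, and follower $1$ also senses the leader. Let $d_i=\alpha_i-\alpha_{i^-}$, where $i^-$ precedes $i$ on the ring. The only nonempty closed set is $\F$. The free outputs are the sinusoids of frequency $1$, so flexes and infinitesimal flexes are the solutions of
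\[
\sum_{i=1}^Ne^{\ii\tau_i}d_i=0\qquad\text{and}\qquad\sum_{i=1}^N\delta_id_i=0,
\]
respectively. These are the closure equations of a planar polygon with sides of fixed length.
\begin{itemize}
\item For $N=2$, both rigidity properties hold and the problem is solvable.
\item For $N=3$, every infinitesimal flex has equal entries, so the formation can be stabilized locally. The mirror triangle, $e^{\ii\tau_i}d_i=\overline{d_i}$, violates temporal rigidity. No protocol solves the global problem.
\item For $N\ge4$, the infinitesimal flexes form a space of dimension at least two. Even local exponential orbital stabilization is impossible.
\end{itemize}
If the same pattern is traversed at any other positive frequency, Corollary \ref{cor:forced} makes the problem solvable for every $N$. Thus, for $N\ge3$, the only frequency at which the problem is unsolvable is the one at which the formation needs no input.

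\textbf{Example 3.} Take single integrators with $h_1=\cos2t$, $h_2=\cos t$, $h_3=\sin t$ and the edges $(0,1)$, $(1,2)$, $(1,3)$. The follower subgraph is a tree, and \eqref{eq:iflex} forces $\delta_i=\delta_j$ on its edges, so local stabilization is possible. However, $\tau=(0,0,\pi)$ is a flex that violates temporal rigidity, because follower $1$ displays time only modulo $\pi$. The condition on the greatest common divisor in Corollary \ref{cor:forced} therefore cannot be dropped. Adding the edge $(2,3)$ forces $\tau_3=\tau_2$ in $\T$. Since $V_1$ has period $\pi$, the problem then becomes solvable.

\section{Conclusion}

Under Assumptions \ref{as:agent}--\ref{as:view}, a smooth periodic formation around a leader without input can be tracked from relative outputs alone, in the sense of Definition \ref{def:problem}, exactly when it is temporally rigid and infinitesimally temporally rigid. The second property by itself characterizes local exponential orbital stabilization. When both hold, a fully distributed randomized protocol needs no common clock, no communication and no absolute measurement.

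We have not decided whether a temporally rigid formation that fails the infinitesimal condition can be reached and kept when exponential stability is not required. Fully distributed protocols with moderate transients and robustness to noise, nonperiodic formations, and leaders with unknown inputs also remain to be studied.

\end{document}
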